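\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Robustness of Archetypal Analysis via a Single Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Javadi and Montanari showed that a relaxed form of archetypal analysis recovers the
vertices of a simplex from noisy mixtures, provided the noiseless problem has a unique
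solution in a quantitative sense. We give a short proof of their theorem, based on two
elementary facts of convex geometry and on no matrix perturbation theory.

The proof also strengthens the result. For $r$ archetypes, the factor $r^5$ in the error
bound becomes $r^3$, and the noise may be as large as a quarter of the internal radius of
the data.
\end{abstract}

\section{Introduction}

Suppose that points $x_1,\dots,x_n\in\R^d$ are noisy mixtures of $r$ unknown
`archetypes' $h_{0,1},\dots,h_{0,r}$:
\begin{align}
x_i=\sum_{\ell=1}^r w_{i,\ell}\,h_{0,\ell}+z_i\,,\qquad
w_{i,\ell}\ge 0\,,\qquad \sum_{\ell=1}^r w_{i,\ell}=1\,.\label{eq:model}
\end{align}
Many simplices contain the same mixtures, so the archetypes can only be recovered under a
further hypothesis. The usual one in non-negative matrix factorization is separability,
which asks that each archetype occur among the mixtures \cite{DS03,AGKM12}. The archetypal
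analysis of Cutler and Breiman \cite{CB94} likewise looks for archetypes inside the convex
hull of the data.

Javadi and Montanari \cite{JM17} instead select, among the simplices that nearly contain
the data, one whose vertices are closest to that hull. Their main theorem bounds the error
of this estimator under a uniqueness condition weaker than separability. Its proof takes
six lemmas, and much of it is spent on the singular values of the estimated archetype
matrix. This note contributes the following.

\medskip
\noindent{\bf A short proof.} We project the estimate onto the affine hull of the noiseless
data and dilate it about the center of a ball inscribed in their convex hull. The dilation
factor depends only on the noise level and the radius of the ball, so the conditioning of
the estimate plays no role. The whole argument is in Appendix~\ref{app:proof}.

\medskip
\noindent{\bf A stronger guarantee.} The same argument saves a factor $r^2$ in the squared
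error and tolerates more noise. It also gives a bound for linearly dependent archetypes.

\section{The archetypal estimator}

Write $\|\cdot\|$ for the Euclidean norm and $\conv(M)$ for the convex hull of the rows of
a matrix $M$. For $H\in\R^{r\times d}$ with rows $h_j$, put
\begin{align}
\cD(H,M)=\sum_{j=1}^r\dist\big(h_j,\conv(M)\big)^2\,.
\end{align}
In matrix form, \eqref{eq:model} reads $X=X_0+Z$ with $X_0=W_0H_0$. Throughout,
$\delta=\max_i\|z_i\|$. The estimator $\hH$ of \cite{JM17} is any solution of
\begin{align}
\text{minimize }\ \cD(H,X)\qquad
\text{subject to }\ \dist\big(x_i,\conv(H)\big)\le\delta\ \text{ for all } i\le n\,,
\label{eq:estimator}
\end{align}
and its error is $\cL(H_0,\hH)=\sum_{\ell\le r}\min_{j\le r}\|h_{0,\ell}-\hat h_j\|^2$.

\section{Robustness}

The hypotheses are those of \cite{JM17}. We take $r\ge2$.\footnote{For $r=1$ the
hypotheses hold with every $\alpha$ and $\mu$, so these parameters have no meaning.
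Feasibility alone then gives $\cL(H_0,\hH)\le4\delta^2$.}

\begin{assumption}[Uniqueness and internal radius]
There are $\alpha,\mu>0$ such that $\conv(X_0)$ contains an $(r-1)$-dimensional ball of
radius $\mu$, with center $z_0$ say, and every $H\in\R^{r\times d}$ with
$\conv(X_0)\subseteq\conv(H)$ satisfies
\begin{align}
\cD(H,X_0)^{1/2}\ge\cD(H_0,X_0)^{1/2}
+\alpha\big\{\cD(H,H_0)^{1/2}+\cD(H_0,H)^{1/2}\big\}\,.\label{eq:unique}
\end{align}
\end{assumption}

Let $\smax$ and $\smin$ be the first and $r$-th singular values of $H_0$, and
$\kappa=\smax/\smin$. The first part of the next statement is \cite[Theorem~1]{JM17}.

\begin{theorem}\label{thm:main}
Under the Assumption, if $\delta\le\alpha\mu/(30r^{3/2})$, then
\begin{align}
\cL(H_0,\hH)\le\frac{C_*^2\,r^5}{\alpha^2}\,\delta^2\,,\qquad
C_*=120\,\frac{\smax}{\mu}\,\max\Big(1,\frac{\kappa}{\sqrt r}\Big)\,.
\end{align}
Moreover, $r^5$ can be replaced by $r^3$, and the weaker condition $\delta\le\mu/4$
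suffices.
\end{theorem}

The two propositions below are complements, and neither is used in proving
Theorem~\ref{thm:main}. The first recovers the additional small-noise estimate of
\cite[Theorem~2]{JM17}.

\begin{proposition}\label{prop:small}
Under the Assumption, if $\delta\le\alpha\mu/(330\kappa r^{5/2})$, then
$\cL(H_0,\hH)\le C_{**}^2r^4\delta^2/\alpha^2$, where
$C_{**}=120\max\big(\kappa,(\smax/r+\|z_0\|)/(\mu\sqrt r)\big)\max(1,\kappa/\sqrt r)$.
\end{proposition}

\begin{remark}
With our definition, $\kappa=\infty$ when the archetypes are linearly dependent. The
appendix of \cite{JM17} defines $\smin$ as the least \emph{nonzero} singular value, but
its proof applies to $H_0$ lemmas that require independent rows. For independent rows the
two definitions agree. For dependent rows the second one makes the statement false, as the
next proposition shows. Theorem~\ref{thm:geo} gives a finite bound in both cases.
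\end{remark}

\begin{proposition}\label{prop:example}
Let $r=3$, $d=2$. For all small $t>0$ there is an instance satisfying the Assumption with
$\mu=t/6$ and $\alpha$ independent of $t$, in which both nonzero singular values of $H_0$
lie in $[1,2]$, $\delta=39t^2$, and a solution of \eqref{eq:estimator} has
$\cL(H_0,\hH)^{1/2}\ge2/5$.
\end{proposition}

With the second definition of $\smin$, Theorem~\ref{thm:main} would give
$\cL(H_0,\hH)^{1/2}=O(t)$ for these instances.

\section{Discussion}

The outline of our proof is due to Javadi and Montanari: compare objective values, project
and enlarge the estimate until \eqref{eq:unique} applies, and pass from convex hulls to
vertices. Their enlargement has a cost proportional to the condition number of the
projected estimate. That number must then be bounded in terms of the very error being
estimated (Lemmas B.3, B.4 and B.6 of \cite{JM17}; we refer throughout to the arXiv
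version). Lemma~\ref{lem:dilate} removes this loop. Its first step is the classical
cancellation law for convex sets, associated with R{\aa}dstr\"om \cite{R52}.

Lemma~\ref{lem:vertex} replaces their two lemmas on cones by the maximization of one
barycentric coordinate. An earlier comparison between Hausdorff distance and distance of
vertices is \cite[Lemma~1]{N15}. This step also needed a repair. Lemma B.2 of \cite{JM17}
asserts that
\[
\cL(H_0,H)^{1/2}\le\sqrt2\,\kappa\,\cD(H_0,H)^{1/2}+(1+\sqrt2)\sqrt r\,\cD(H,H_0)^{1/2}\,.
\]
Let both matrices have the rows $(\pm1,0,1)$, and let the third row be $(0,t,1)$ in $H_0$
and $(1,2t,1)$ in $H$. The left side is at least $1$, whereas $\cD(H_0,H)=0$ and
$\cD(H,H_0)^{1/2}\le2t$.

We know of no other proof of Theorem~\ref{thm:main}. Behdin and Mazumder \cite{BM24}, and
Tran, Liu and Donnat \cite[Theorem~F.2]{TLD23}, give related bounds without
\eqref{eq:unique}, at the price of a term measuring the distance from separability.
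Barbarino, Gillis and Saha \cite{BGS25} prove robustness of the minimum-volume estimator,
under a different hypothesis.

Two questions are left open here: $(1)$ the optimal dependence on $r$ in
Theorem~\ref{thm:geo}; $(2)$ a corresponding bound for the penalized form of
\eqref{eq:estimator} that is used in computations.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{Notations and definitions}

Let $K=\conv(X_0)$ and $S=\conv(H_0)\supseteq K$. Since $K$ contains an
$(r-1)$-dimensional ball, $S$ is a nondegenerate simplex. Let $R$ be its diameter and
$\omega$ its smallest altitude. Then
\begin{align}
2\mu\le\omega\le R\,,\qquad R\le\sqrt2\,\smax\,,\qquad \omega\ge\smin\,.\label{eq:sizes}
\end{align}
The last two inequalities hold because each edge of $S$ is a vector
$H_0^{\sf T}(e_k-e_\ell)$, and the altitude from $h_{0,\ell}$ is a vector $H_0^{\sf T}v$
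with $v_\ell=1$.

Singular values enter only through \eqref{eq:sizes}, and always refer to the original
$H_0$. The estimator, the error and the Assumption are unaffected by a change of origin,
so we now place the origin at the center of the ball. The affine hull $V$ of $S$ becomes a
linear subspace. Let $P$ be the orthogonal projection onto $V$ and $B$ the unit ball of
$V$, so that $\mu B\subseteq K\subseteq S\subseteq RB$.

For a compact convex set $C$, let $\rho(H,C)=(\sum_j\dist(h_j,C)^2)^{1/2}$. This is the
Frobenius distance from $H$ to $C^r$, hence is $1$-Lipschitz in $H$. Condition
\eqref{eq:unique} says that
\begin{align}
K\subseteq\conv(G)\quad\Longrightarrow\quad
\alpha\big\{\rho(G,S)+\rho(H_0,\conv(G))\big\}\le\rho(G,K)-\rho(H_0,K)\,.\label{eq:U}
\end{align}
Taking $G=sH_0$, dividing by $s$ and letting $s\to\infty$ gives
$\alpha\|H_0\|_F\le\|H_0\|_F$. Thus $\alpha\le1$.

\subsection{Theorem statement}

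\begin{theorem}\label{thm:geo}
Under the Assumption, if $\delta\le\mu/4$, then for every $\ell\le r$,
\begin{align}
\min_{j\le r}\|h_{0,\ell}-\hat h_j\|\le\frac{56\sqrt r\,R^2}{\alpha\mu\omega}\,\delta\,.
\end{align}
\end{theorem}

Theorem~\ref{thm:main} follows. Indeed $\alpha\mu/(30r^{3/2})\le\mu/4$, and
$R^2/\omega\le2\kappa\smax$ by \eqref{eq:sizes}, so
\[
\cL(H_0,\hH)^{1/2}\le\frac{112\,r\kappa\smax}{\alpha\mu}\,\delta
\le\frac{C_*\,r^{3/2}}{\alpha}\,\delta\,.
\]

\subsection{Proof}

\subsubsection{Lemmas}

The first lemma turns approximate containment into exact containment.

\begin{lemma}\label{lem:dilate}
Let $H\in\R^{r\times d}$ and $0\le\eps\le1/2$. Suppose that every point of $K$ is within
$\eps\mu$ of $\conv(H)$. Then the matrix $G$ with rows $g_j=Ph_j/(1-\eps)$ satisfies
$K\subseteq\conv(G)$ and $\|G-H\|_F\le4\eps\|H\|_F$.
\end{lemma}

\begin{proof}
Let $C=\{y\in\conv(H):\|y-Py\|\le\eps\mu\}$, a compact convex set. As $K\subseteq V$,
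every point of $K$ is within $\eps\mu$ of $C$. As $\mu B\subseteq K$, every unit vector
$u\in V$ therefore satisfies
\[
\max_{y\in C}\langle u,Py\rangle\ \ge\ \max_{x\in K}\langle u,x\rangle-\eps\mu
\ \ge\ (1-\eps)\max_{x\in K}\langle u,x\rangle\,.
\]
By the separating hyperplane theorem, $(1-\eps)K\subseteq PC$. In other words, each
$x\in K$ is a convex combination $\sum_j\pi_jg_j$ for which $\sum_j\pi_jh_j\in C$. In
particular $K\subseteq\conv(G)$.

So the $g_j$ are the vertices of a nondegenerate simplex in $V$ containing $\mu B$, and
$\|g_j\|\ge\mu$. Let $N$ be the affine map on $V$ with $N(g_j)=h_j-Ph_j$. By the previous
paragraph, $\|N(x)\|\le\eps\mu$ for all $x\in K$. Put $s=\|g_j\|/\mu\ge1$. The points
$\pm g_j/s$ lie in $K$, so
\[
\|h_j-Ph_j\|=\Big\|\frac{s+1}{2}\,N(g_j/s)-\frac{s-1}{2}\,N(-g_j/s)\Big\|
\le s\eps\mu=\eps\|g_j\|\,.
\]
Since $g_j-Ph_j=\eps g_j$, we get $\|g_j-h_j\|\le2\eps\|g_j\|\le4\eps\|h_j\|$.
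\end{proof}

The second lemma passes from convex hulls to vertices.

\begin{lemma}\label{lem:vertex}
Let $G$ have rows $g_1,\dots,g_r\in V$. For each $\ell$ there is $j=j(\ell)$ such that
\[
\|h_{0,\ell}-g_j\|\le\frac{2R}{\omega}\,(a_\ell+b_j)\,,\qquad\text{where}\quad
a_\ell=\dist(h_{0,\ell},\conv(G))\,,\quad b_j=\dist(g_j,S)\,.
\]
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_r:V\to\R$ be the barycentric coordinates of $S$. Each is
affine, and the norm of its gradient is the reciprocal of an altitude, hence at most
$1/\omega$. Choose $j$ to maximize $\lambda_\ell(g_j)$. This value is the maximum of
$\lambda_\ell$ on $\conv(G)$, so it is at least $1-a_\ell/\omega$. The point $p_j\in S$
nearest to $g_j$ then satisfies
\begin{align}
1-\lambda_\ell(p_j)\le(a_\ell+b_j)/\omega\,.\label{eq:bary}
\end{align}
The vector $p_j-h_{0,\ell}=\sum_{k\ne\ell}\lambda_k(p_j)(h_{0,k}-h_{0,\ell})$ has norm at
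most $R(1-\lambda_\ell(p_j))$. Therefore
$\|h_{0,\ell}-g_j\|\le b_j+(R/\omega)(a_\ell+b_j)$, and $R/\omega\ge1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:geo}}

The sets $K$ and $\conv(X)$ are within Hausdorff distance $\delta$, so exchanging them
changes $\rho(H,\cdot)$ by at most $\sqrt r\,\delta$. Since $H_0$ is feasible for
\eqref{eq:estimator}, it follows that
\begin{align}
\rho(\hH,K)\le\rho(H_0,K)+2\sqrt r\,\delta\le\tfrac54\sqrt r\,R\,.\label{eq:opt}
\end{align}
As $K\subseteq RB$, this gives $\|\hH\|_F\le\frac94\sqrt r\,R$.

Since $\hH$ is feasible, each row of $X_0$, and so each point of $K$, is within $2\delta$
of $\conv(\hH)$. Lemma~\ref{lem:dilate} with $\eps=2\delta/\mu$ provides $G$ with
$K\subseteq\conv(G)$ and
\begin{align}
\|G-\hH\|_F\le18\eta\,,\qquad\text{where}\quad
\eta=\sqrt r\,R\delta/\mu\ \ge\ 2\sqrt r\,\delta\,.\label{eq:move}
\end{align}
By \eqref{eq:opt} and \eqref{eq:move}, $\rho(G,K)\le\rho(H_0,K)+19\eta$, so \eqref{eq:U}
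yields
\begin{align}
\rho(G,S)+\rho(H_0,\conv(G))\le19\eta/\alpha\,.\label{eq:hulls}
\end{align}
Lemma~\ref{lem:vertex} now gives, for each $\ell$, an index $j$ with
\[
\|h_{0,\ell}-\hat h_j\|\le\frac{2R}{\omega}\cdot\frac{19\eta}{\alpha}+18\eta
\le\frac{56R\eta}{\alpha\omega}\,.
\]
This proves Theorem~\ref{thm:geo}, and with it Theorem~\ref{thm:main}.\qed

\section{Proof of Proposition \ref{prop:small}}

We repeat the dilation about a better center. Keep the notation above and put
$\eta'=r^{3/2}R\delta/\omega\ge2\sqrt r\,\delta$. The hypothesis and \eqref{eq:sizes} give
$\delta\le\mu/4$ and $\eta,\eta'\le\alpha\omega/(200r)$.

Let $F$ have rows $f_j=P\hat h_j$. By \eqref{eq:move} and Pythagoras' theorem, both
$\|F-G\|_F$ and $\|F-\hH\|_F$ are at most $18\eta$. By \eqref{eq:hulls}, every point of
$S$ is then within $37\eta/\alpha\le\omega/(2r)$ of $\conv(F)$. The centroid $c$ of $S$
has all barycentric coordinates equal to $1/r$, so $c+(\omega/r)B\subseteq S$. Comparing
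maxima of linear functionals, as in Lemma~\ref{lem:dilate}, gives
$c+(\omega/(2r))B\subseteq\conv(F)$. Hence
\[
K\subseteq\conv(F)+2\delta B\subseteq\conv(G')\,,\qquad\text{where}\quad
g'_j=f_j+\frac{4r\delta}{\omega}\,(f_j-c)\,.
\]
Since $\rho(F,K)\le\rho(\hH,K)$, \eqref{eq:opt} gives
$(\sum_j\|f_j-c\|^2)^{1/2}\le\frac94\sqrt r\,R$, and so $\|G'-F\|_F\le9\eta'$. By
\eqref{eq:U} and \eqref{eq:opt},
\[
\rho(G',S)+\rho(H_0,\conv(G'))\le10\eta'/\alpha<\omega/2\,.
\]
Apply Lemma~\ref{lem:vertex} to $G'$. By \eqref{eq:bary},
$\lambda_\ell(p_{j(\ell)})>1/2$ for every $\ell$, so $\ell\mapsto j(\ell)$ is a
permutation. The triangle inequality for the Frobenius norm now gives
\[
\cL(H_0,\hH)^{1/2}\le\frac{2R}{\omega}\cdot\frac{10\eta'}{\alpha}+9\eta'+18\eta
\le\Big(58\,\kappa^2r^{3/2}+26\,\frac{\sqrt r\,\smax}{\mu}\Big)\frac{\delta}{\alpha}\,.
\]
Each of $\kappa^2r^{3/2}$ and $\sqrt r\,\smax/\mu$ is at most $C_{**}r^2/120$.\qed

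\section{Proof of Proposition \ref{prop:example}}

Here $t$ is sufficiently small, and $c,C$ are positive absolute constants that may change
from line to line. We write $[x,y]$ for the point $(x,1+ty)\in\R^2$. Slopes refer to the
coordinates $x,y$.

\subsection{The instance}

Let $h_{0,1}=[-1,0]$, $h_{0,2}=[1,0]$ and $h_{0,3}=[0,1]$. The columns of $H_0$ are
orthogonal, with norms in $[1,2]$. Cut the three corners of $S$ to obtain the hexagon
\[
K=\big\{[x,y]\in S:\ |x|\le1-t/9\,,\ \ y\le(1+x)/3+26t\big\}\,.
\]
Its vertices are $[\pm(1-t/9),0]$, $[\pm(1-t/9),t/9]$, $[-1+39t,39t]$ and
$q=[(1-39t)/2,(1+39t)/2]$. It contains the rectangle $0\le x\le1/2$, $0\le y\le1/3$, hence
a disk of radius $t/6$. It also contains
\begin{align}
[\pm(1-kt),kt]\qquad\text{for all }\ 1/9\le k\le39\,.\label{eq:contact}
\end{align}

The rows of $X_0$ are the six vertices and the point $[0,1/4]$. The noise moves only this
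last point, horizontally by $\delta=39t^2$, so $\conv(X)=K$. The triangle with vertices
$[\pm(1-t/9),0]$ and $q$ is feasible for \eqref{eq:estimator} and has cost zero, so it is
a solution. All its vertices are at distance at least $2/5$ from $h_{0,3}$.

\subsection{Uniqueness}

It remains to verify \eqref{eq:U} with $\alpha\ge c$. Put $\beta=(1+t^2/9)^{-1/2}$ and
$\gamma=\beta(2/3-26t)$. The archetypes are at distances $t/9$, $t/9$ and $\gamma t$ from
$K$, so $\rho_0:=\rho(H_0,K)\le0.7t$. Let $K\subseteq\conv(G)$. Then
$\rho(G,S)\le\rho(G,K)$ and $\rho(H_0,\conv(G))\le\rho_0$, so \eqref{eq:U} holds with
$\alpha=0.15$ if $\rho(G,K)\ge t$. Assume therefore that $\rho(G,K)<t$, and write
$g_j=[x_j,y_j]$ with $x_1\le x_3\le x_2$. We have
\[
1-t/9\le-x_1,\,x_2\le1+8t/9\,,\qquad -1\le y_1,y_2,y_3\le1.6\,.
\]

\noindent{\bf Position of the triangle.} Suppose $x_3\ge0$. Both edges at $g_1$ have slope
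at most $3$ in absolute value and $[-1+t/9,0]$ lies between them, so $|y_1|\le3t$. The
upper one passes on or above $[-1+39t,39t]$, so its slope is at least $36/40$. As
$y\le1.6$, it ends at an abscissa at most $0.8$, and thus at $g_3$. The case $x_3\le0$ is
symmetric, by \eqref{eq:contact}. Hence $|x_3|\le0.8$, and $g_1g_2$ is the lower edge.

This edge passes on or below $[\pm(1-t/9),0]$ and its slope is at most $Y:=|y_1|+|y_2|$ in
absolute value. So $y_1,y_2\le tY$, and $q\in\conv(G)$ forces $y_3\ge1/2$. For $j=1,2$,
the edge $g_jg_3$ therefore lies on a line
\[
(-1)^jx=1+tu_j-m_jy\,,\qquad\text{with }\ 1/20\le m_j\le4\,.
\]
By \eqref{eq:contact}, the affine function $\phi_j(k)=u_j+k(1-m_j)$ is non-negative for
$1/9\le k\le39$. Consequently $\phi_j(k)\ge c(|u_j|+|1-m_j|)$ for $0.9\le k\le7$. Set
\[
s_j=y_3-1+(-1)^jx_3=tu_j+(1-m_j)y_3\,,\qquad E=Y+t\sum_{j=1}^2(|u_j|+|s_j|)\,.
\]

\noindent{\bf Right side of \eqref{eq:U}.} The three cuts defining $K$ give
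\[
\dist(g_j,K)\ge t/9+tu_j-m_jy_j\quad(j=1,2)\,,\qquad
\dist(g_3,K)\ge\gamma t+\beta t(2s_1+s_2)/3\,.
\]
Add these with weights $t/9$, $t/9$, $\gamma t$. By the Cauchy--Schwarz inequality,
\[
\rho_0\big(\rho(G,K)-\rho_0\big)\ge\frac t9\sum_{j=1}^2
\big\{t(u_j+\theta_js_j)-m_jy_j\big\}\,,
\]
where $\theta_1=6\beta\gamma\to4$ and $\theta_2=3\beta\gamma\to2$ as $t\to0$. Now
$u_j+\theta_js_j=(1+\theta_jt)\phi_j(k_j)$, where $k_j=\theta_jy_3/(1+\theta_jt)$ lies
between $0.9$ and $7$. So $u_j+\theta_js_j\ge c(|u_j|+|s_j|)$. Also
$-m_jy_j\ge|y_j|/20-5tY$, because $y_j\le tY$. It follows that $\rho(G,K)-\rho_0\ge cE$.

\medskip
\noindent{\bf Left side of \eqref{eq:U}.} For $j=1,2$, the equation of the edge gives
$\|g_j-h_{0,j}\|\le CE$. The point $g_3$ is within $t\max_j|s_j|\le E$ of
$[x_3,1-|x_3|]\in S$. Finally, one of the edges $g_jg_3$ contains a point $[0,y_*]$. The
affine function $y-1+(-1)^jx$ takes the values $s_j$ and $tu_j+(1-m_j)y_j$ at the ends of
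that edge, so $\dist(h_{0,3},\conv(G))\le t|y_*-1|\le CE$. Thus
$\rho(G,S)+\rho(H_0,\conv(G))\le CE$, and \eqref{eq:U} holds with an absolute constant
$\alpha>0$.\qed

\end{document}
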